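# Removal of Common Causes on Signed Directed Acyclic Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Signs on the edges of a causal directed acyclic graph can determine the sign of a covariance. We ask what follows when such a covariance is close to zero. Consider a fixed number of observed variables with finitely many ordered values, on a graph with any number of hidden variables. List some pairs of observed variables such that, within each pair, all treks between the two variables have the same sign. Suppose each listed covariance is at most ε in absolute value. We show that the observed distribution is then within √ε, up to logarithmic factors, of one generated by a graph on which no listed pair has a common ancestor. The new graph may have unsigned edges. The bound does not depend on the hidden variables, and the exponent 1/2 is best possible. If all edges are positive, the new graph can also be given positive edges, with an error bounded by a smaller power of ε. Inequality constraints of Bell type thus hold approximately, without any assumption of faithfulness.

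**Keywords:** Bayesian networks, covariance, faithfulness, hidden variables, inequality constraints, monotonicity

## 1. Introduction

Monotonicity assumptions allow qualitative conclusions to be read from a directed acyclic graph. Wellman (1990) and Druzdzel and Henrion (1993) studied how signs propagate along edges. VanderWeele and Robins (2010) showed that positively monotonically associated variables have non-negative covariance. VanderWeele and Robins (2009) related signed edges to conditional expectations and observed that they supply testable constraints in addition to those that come from missing edges (Kang and Tian, 2006; Evans, 2012).

In these results the graph is given and a covariance is deduced. In practice the reasoning often runs the other way: two variables are seen to be nearly uncorrelated, and so are drawn without a common cause. This step is usually defended by faithfulness, which can be very restrictive in its quantitative form (Uhler et al., 2013). When faithfulness fails, uncorrelated variables can violate the inequality constraints of every graph on which they lack common causes (Wood and Spekkens, 2015).

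Signs prevent cancellation between paths, and the exact case is known. Non-decreasing functions of finitely many independent coins have non-negative covariance (Harris, 1960), with equality only if they depend on disjoint sets of coins (see Kahn, 2022; Chan and Pak, 2026). The closest quantitative results are those of Talagrand (1996), Kalai et al. (2016) and De et al. (2020), which show that a small covariance forces the two vectors of influences to be nearly orthogonal. One may then delete the weak dependencies one at a time, but the resulting error bound grows with the number of hidden variables. This is not a defect of the method. Two nearly uncorrelated variables can both depend heavily on the same large collection of hidden causes.

In this paper we show that the common causes can nevertheless be removed, provided that only the joint distribution of the observed variables is to be preserved. For a fixed number of observed variables with finite ranges, and for pairs whose treks agree in sign, covariances of size ε can be removed at a cost of √ε times a power of log(1/ε). This holds however large the hidden graph may be, and the power of ε cannot be improved. To our knowledge no bound independent of the hidden graph was previously available, even without a rate.

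Section 2 sets out notation and Section 3 gives a motivating example. Section 4 defines the sign condition. Section 5 contains the main result, the lower bound and an application to testing. Section 6 concerns removal that keeps all edges positive, and Section 7 offers some concluding remarks. Proofs are collected in Appendix A and counterexamples in Appendix B.

## 2. Notation and Signed Directed Acyclic Graphs

Let $G$ be a finite directed acyclic graph whose nodes are real-valued variables. Each node has a conditional distribution for every configuration of its parents, and the joint distribution is the product of these. An edge $V\to W$ is *positive* if $P(W>w\mid \text{parents of }W)$ is non-decreasing in $V$, for all $w$ and all values of the other parents. It is *negative* if these functions are non-increasing. These are the weak monotonic effects of VanderWeele and Robins (2009). Other edges are unsigned. The sign of a directed path is the product of the signs of its edges, and is undefined if one of them is unsigned. A path of length zero is positive, and every node counts as its own ancestor.

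The observed nodes are $X=(X_1,\dots,X_n)$, each with values in $\{0,\dots,d\}$. We write $P$ for the distribution of $X$ and $D=(d+1)^n$ for the number of its cells. All other nodes are hidden. Distances between distributions are in total variation. Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on $n$ and $d$ and may change from line to line.

Let $\mathcal N$ be a set of pairs of distinct observed variables. We write $\mathcal M(\mathcal N)$ for the set of distributions of $X$ generated by graphs, signed or not, on which no pair in $\mathcal N$ has a common ancestor.

## 3. Motivating Example

**Example 1.** Let $A_1,A_2$ be binary exposures and $Y_1,Y_2$ ordinal outcomes. A researcher believes that every edge of the causal graph is positive, but does not know the graph. The pairs

$$\mathcal N=\{\{A_1,A_2\},\{A_1,Y_2\},\{A_2,Y_1\}\}$$

are found to be nearly uncorrelated.

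If these pairs have no common ancestors, then conditioning on the noise at all non-ancestors of $A_1$ and $A_2$ makes $(A_1,Y_1)$ independent of $(A_2,Y_2)$. This is the setting of Bell (1964). The inequality of Clauser et al. (1969) then implies, for any binary function $\chi$,

$$P\{\chi(Y_1)\oplus\chi(Y_2)\ne A_1A_2\}\ \ge\ \min_{a_1,a_2}P(A_1=a_1,A_2=a_2),\tag{1}$$

where $\oplus$ is addition modulo 2.

Suppose the data violate (1) by a wide margin. Must the researcher abandon monotonicity? Or could many hidden variables, all with positive effects and together producing almost no covariance, account for the violation? The non-negativity of covariances does not decide the matter. Counterexample 1 gives a distribution that violates (1), although the three covariances are zero and all non-decreasing functions of the four variables are non-negatively correlated.

## 4. On the Definition of Sign Consistency

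**Definition 1.** *A trek between $X_i$ and $X_j$ consists of two directed paths with the same starting node, one ending at $X_i$ and the other at $X_j$. The paths may overlap or have length zero. The sign of the trek is the product of their signs. The pair is sign consistent if all treks between its members are positive or all are negative.*

If neither variable is an ancestor of the other, this says exactly that they are positively or negatively monotonically associated in the sense of VanderWeele and Robins (2009, Definition 5). If all edges are positive, every pair is sign consistent. Edges that lie on no trek of the pair may be unsigned. From here on, every pair in $\mathcal N$ is assumed to be sign consistent.

The *profile* of a node $V$ is a vector of length $n$. Its $i$th entry is $0$ if $V$ is not an ancestor of $X_i$, is $+$ or $-$ if all directed paths from $V$ to $X_i$ have that sign, and is $?$ otherwise. There are at most $4^n$ profiles. For a pair in $\mathcal N$, either one of its two entries in a profile is $0$, or both are signs and their product is the sign of the pair's treks.

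**Definition 2.** *A coin model expresses a random vector $X\in\{0,\dots,d\}^n$ as a function of finitely many independent, finitely valued variables of two kinds.*

*(a) Coins are uniform on $\{-1,1\}$, and each carries the profile of some node of $G$. When the $i$th entry of the profile is $0$, $+$ or $-$, the variable $X_i$ is respectively constant, non-decreasing or non-increasing in that coin, whatever the other arguments.*

*(b) Settled variables have arbitrary distributions. The $X_i$ that depend on any one settled variable have a common ancestor in $G$ and include no pair from $\mathcal N$.*

**Lemma 1.** *$P$ is a limit of distributions of coin models without settled variables.*

A coin model without coins has its distribution in $\mathcal M(\mathcal N)$. Our aim is therefore to replace coins by settled variables.

Let $\omega$ be the vector of coins. For a function $f(\omega)$ and a set $S$ of coins, write $\hat f(S)=E[f\prod_{s\in S}\omega_s]$ and $f_S=E[f\mid\omega_S]$. We abbreviate $\hat f(\{s\})$ and $\hat f(\{s,t\})$ to $\hat f(s)$ and $\hat f(st)$.

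**Definition 3.** *Two functions $f,g$ of the coins, with values in $[0,1]$, are concordant if for each profile one of the following holds: one of the functions depends on no coin of that profile; both are non-decreasing in all such coins; or both are non-increasing in all such coins.*

Concordance is preserved when coins are fixed or averaged out, even at different values in $f$ and $g$. It is also preserved when two coins of the same profile are set equal. Concordant functions have non-negative covariance: average out the profiles on which one function does not depend, reverse the non-increasing coins, and apply Harris's inequality. The law of total covariance then gives, for every set $S$ of coins,

$$0\le \operatorname{Cov}(f_S,g_S)\le\operatorname{Cov}(f,g).\tag{2}$$

In particular $0\le\hat f(s)\hat g(s)\le \operatorname{Cov}(f,g)$.

In a coin model put $F_i=E[X_i\mid\omega]/d$. For $e=\{X_i,X_j\}\in\mathcal N$ let $f_e=F_i$. Let $g_e=F_j$ if the treks of $e$ are positive or absent, and $g_e=1-F_j$ otherwise. Then $f_e$ and $g_e$ are concordant. Since $X_i$ and $X_j$ are independent given $\omega$,

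$$\Phi:=\sum_{e\in\mathcal N}\operatorname{Cov}(f_e,g_e)=d^{-2}\sum_{\{X_i,X_j\}\in\mathcal N}|\operatorname{Cov}(X_i,X_j)|.$$

## 5. Small Covariances and the Removal of Common Causes

The proof of the main result uses three further lemmas. The first collects known types of Fourier estimates in the form that we need.

**Lemma 2.** *Let $L\ge2$ be an integer, let $\beta\ge2^{-L}$, and let $T$ be a set of coins.*

*(a) If $f,g$ are concordant and $\operatorname{Cov}(f,g)\le\beta$, then*

$$\sum_{s\in T}\hat f(s)\hat g(s)\le8L^2\beta,\qquad \Big|\sum_{\{s,t\}\subseteq T}\hat f(st)\hat g(st)\Big|\le16L^4\beta .$$

*(b) If $0\le h\le2^L$ and $Eh\le2$, then $\sum_{|S|\le2}\hat h(S)^2\le16L^2$.*

*(c) Let $f$ have values in $[0,1]$ and be monotone in each coin of $T$, with $\sum_{s\in T}\hat f(s)^2\le\beta$. If $J$ contains each coin of $T$ independently with probability $1/L$, then $E\operatorname{Var}(f_J)\le4\beta$.*

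Part (a) is a weak form of results of Talagrand (1996), proved by a power series argument like that of De et al. (2020). Part (b) is standard. Part (c) is a form of the noise sensitivity theorem of Benjamini et al. (1999) and Keller and Kindler (2013). We recall its short proof from remarks of van Handel (Rosenthal, 2020).

A *tied face* of $T$ is a non-empty subset $R$ of $\{-1,1\}^T$ defined by equations $\omega_s=\pm1$ and by equations $\omega_s=\omega_t$ between coins of the same profile. The uniform distribution on $R$ is again that of independent coins with profiles. We call these the free coins of $R$ and denote their number by $\dim R$. We write $E_R$, $\operatorname{Cov}_R$ and $\Phi(R)$ when $\omega_T$ is uniform on $R$ and the coins outside $T$ remain uniform and independent.

**Lemma 3.** *Let $L\ge2$ be an integer, $\beta\ge2^{-L}$ and $0<\eta\le1/3$. Suppose there are at most $q$ profiles and at most $q$ concordant pairs $(f_e,g_e)$, whose covariances sum to $\Phi\le\beta$. Let $h_1,\dots,h_q$ and $v$ be non-negative functions of $\omega_T$, with $h_a\le2^L$ and $Eh_a\le1$. Then $T$ has a tied face $R$ such that*

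1. *$\dim R\le(CL/\eta)^C$, where $C$ depends only on $q$;*
2. *$\Phi(R)\le(1+3\eta)\beta$;*
3. *$|E_Rh_a-Eh_a|\le\eta$ for all $a$;*
4. *$E_Rv\le(4/\eta)Ev$.*

The proof reveals information about the coins a little at a time, in the spirit of stochastic localization (Eldan, 2013). Bounding the number of random inputs while preserving a joint distribution is also the aim of Ghazi et al. (2016), for a different problem. The essential point here is the second conclusion. The error in $\Phi$ is relative, even when $\beta$ is far smaller than $\eta$.

**Lemma 4.** *There is a constant $C$ with the following property. Let $L\ge C$ be an integer and $\beta\ge2^{-L}$. Given a coin model with $m\ge1$ coins and $\Phi\le\beta$, there is a coin model with at most $(1-1/(CL))m$ coins and $\Phi\le(1+C/L^2)\beta$ whose distribution is within $CL^C\sqrt\beta$ of the original one.*

Lemma 4 selects a block of coins that matters little to one member of each pair. It shrinks the block to a tied face of small dimension, and reweights the face to cancel almost all of the resulting error. It then hides the block from the selected members. Repeating this step gives the main result.

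**Proposition 1.** *Let $0<\varepsilon\le1/4$. Suppose every pair in $\mathcal N$ is sign consistent on $G$ and has $|\operatorname{Cov}(X_i,X_j)|\le\varepsilon$. Then there is a graph $G'$, possibly with unsigned edges, that generates a distribution within*

$$C\sqrt\varepsilon\,\big(\log(1/\varepsilon)\big)^C$$

*of $P$ and on which no pair in $\mathcal N$ has a common ancestor. Any set of observed variables with a common ancestor in $G'$ also has one in $G$. The constant $C$ depends only on $n$ and $d$.*

Sign consistency cannot be replaced by the requirement that every edge have a sign, or by association of the observed variables (Counterexample 1). Nor can the conclusion be strengthened so that the new variables nearly equal the old ones, unit by unit, while depending on disjoint sets of the original causes (Counterexample 2). The exponent is also best possible.

**Proposition 2.** *For every $0<\varepsilon\le1/4$ there is a graph with five binary observed variables and only positive edges, and a set $\mathcal N$ of three pairs with covariances at most $\varepsilon$, such that $P$ is at distance at least $\sqrt\varepsilon/5$ from $\mathcal M(\mathcal N)$.*

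Proposition 1 immediately transfers inequality constraints from $\mathcal M(\mathcal N)$ to signed graphs on which the common causes are present.

**Corollary.** *Let $\Psi$ be a function of the distribution of $X$ that is $\kappa$-Lipschitz in total variation and non-positive on $\mathcal M(\mathcal N)$. Under the conditions of Proposition 1, $\Psi(P)\le\kappa C\sqrt\varepsilon(\log(1/\varepsilon))^C$.*

Kahn (2022) and Gladkov (2023) gave particular constraints on non-decreasing functions of independent variables that do not follow from association. The Corollary gives an approximate constraint for every such $\Psi$.

**Example 1 (Revisited).** Both sides of (1) are 1-Lipschitz. On any graph with positive edges, (1) can therefore fail by at most $C\sqrt\varepsilon(\log(1/\varepsilon))^C$, where $\varepsilon$ bounds the three covariances. No number of hidden variables can produce a fixed violation together with vanishing covariances.

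This leads to a test that does not require the graph to be specified. Let $\hat P$ be the empirical distribution of $M$ independent observations. Choose $a=O(M^{-1/2})$ such that, for every $P$, $\hat P$ is within $a$ of $P$ with probability at least $1-\alpha$. Let $\hat\varepsilon$ be the largest absolute empirical covariance over $\mathcal N$, plus $3d^2a$. Reject if $\hat\varepsilon\le1/4$ and the distance from $\hat P$ to $\mathcal M(\mathcal N)$ exceeds

$$a+C\sqrt{\hat\varepsilon}\,\big(\log(1/\hat\varepsilon)\big)^C .$$

Whenever $\hat P$ is within $a$ of $P$, the true covariances are at most $\hat\varepsilon$ in absolute value. The test therefore has level $\alpha$ simultaneously over all graphs on which the pairs are sign consistent. Its power tends to one against any distribution, such as that of Counterexample 1, that has zero covariances on $\mathcal N$ and positive distance from $\mathcal M(\mathcal N)$. Our constants are large, so this shows that such a test exists but does not give practical critical values.

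## 6. Removal of Common Causes and Positive Edges

The reweighting in Lemma 4 may destroy monotonicity. If it is omitted, the signs survive, at the price of a slower rate.

**Proposition 3.** *Suppose that, in addition to the conditions of Proposition 1, every edge of $G$ is positive. Then there is a graph with only positive edges, on which no pair in $\mathcal N$ has a common ancestor, that generates a distribution within $C\varepsilon^c$ of $P$. The constants $C,c>0$ depend only on $n$ and $d$.*

Thus a researcher who assumes positive effects, and who draws nearly uncorrelated variables without common causes, loses little in fit to the observed distribution and need not give up the signs.

## 7. Concluding Remarks

For observed variables with finite ranges, we have shown that sign consistency turns small covariances into closeness to a model without the corresponding common causes. The rate is optimal up to logarithmic factors and does not involve the hidden graph. The results concern marginal covariances and the observational distribution. They do not say that the true graph lacks common causes, and they make no claim about interventions. We do not know whether the logarithmic factor in Proposition 1 is needed, or whether the exponent in Proposition 3 must depend on $n$ and $d$. Small explicit constants for particular constraints such as (1) would make the test of Section 5 usable.

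## Appendix A. Proofs

### A.1 Proof of Lemma 1

Generate each node $V$ by applying its conditional quantile function to a uniform variable $U_V$, with the $U_V$ independent. The quantile function is non-decreasing in $U_V$, and is monotone in each signed parent in the direction of the sign.

If $V$ is not an ancestor of $X_i$, then $X_i$ does not depend on $U_V$. Suppose instead that all directed paths from $V$ to $X_i$ have the same sign, and let $W$ lie on one of them. By appending a fixed path from $W$ to $X_i$, we see that all directed paths from $V$ to $W$ have a common sign $\sigma_W$. Induction in a topological order shows that $W$ is monotone in $U_V$ with direction $\sigma_W$. Indeed, for $W\neq V$, every parent $W'$ of $W$ that depends on $U_V$ is also on such a path, and the edge $W'\to W$ has sign $\sigma_{W'}\sigma_W$. Thus $X$ depends on $U_V$ as the profile of $V$ prescribes.

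Regard the binary digits of $U_V$ as coins carrying the profile of $V$. Fixing all digits after the $p$th, at all nodes, leaves a coin model without settled variables. By the backward martingale theorem and Kolmogorov's zero-one law, the conditional distribution of $X$ given these digits converges almost surely to $P$ as $p\to\infty$. ∎

### A.2 Proof of Lemma 2

(a) Let $W_j=\sum_{S\subseteq T,|S|=j}\hat f(S)\hat g(S)$ and $p(\rho)=\sum_{j\ge1}W_j\rho^j$. If $J$ contains each coin of $T$ independently with probability $\rho$, then $p(\rho)=E\operatorname{Cov}(f_J,g_J)$. By (2), $0\le p\le\beta$ on $[0,1]$. The Cauchy-Schwarz inequality and Parseval's identity give $\sum_j|W_j|\le1$. So the truncation of $p$ at degree $L$ is bounded in absolute value by $\beta+2^{-L}\le2\beta$ on $[0,1/2]$.

By A. A. Markov's inequality, a polynomial of degree at most $L$ satisfies $\sup|p'|\le4L^2\sup|p|$ on an interval of length $1/2$. Applying this once and twice to the truncation, and evaluating at zero, gives $|W_1|\le8L^2\beta$ and $2|W_2|\le32L^4\beta$.

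(b) We use the hypercontractive inequality (O'Donnell, 2014, Chapters 9 and 10): for real $h$ and $0\le\rho\le1$,

$$\sum_S\rho^{|S|}\hat h(S)^2\le\|h\|_{1+\rho}^2 .\tag{3}$$

Take $\rho=1/L$. Then $Eh^{1+\rho}\le2Eh\le4$, so the right side is at most $16$, and (b) follows.

(c) Order $T$, and let $u_s$ be the conditional expectation of $\omega_sf$ given the earlier coins of $T$. By monotonicity $u_s$ has constant sign, so $\|u_s\|_1=|\hat f(s)|$. Also $\sum_s\|u_s\|_2^2=\operatorname{Var}(f_T)\le1$. Put $\rho=1/L$ and $\theta=2\rho/(1+\rho)\le2/L$. Group the sets $S$ by their last element, and apply (3) and then Hölder's inequality twice:

$$E\operatorname{Var}(f_J)=\sum_{\emptyset\ne S\subseteq T}\rho^{|S|}\hat f(S)^2\le\sum_s\|u_s\|_{1+\rho}^2\le\sum_s\|u_s\|_1^{2(1-\theta)}\|u_s\|_2^{2\theta}\le\beta^{1-\theta}.$$

Finally $\beta^{-\theta}\le2^{L\theta}\le4$. ∎

### A.3 Proof of Lemma 3

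In this proof constants depend only on $q$. We construct a random decreasing sequence of tied faces, starting from $\{-1,1\}^T$. We stop as soon as the dimension is at most an integer $K$, chosen below, or conclusion 2 or 3 fails.

Consider a face at which we have not stopped, of dimension $k>K$. Take Fourier coefficients with respect to its free coins and the coins outside $T$. On this face $\Phi\le2\beta$, and each $h_a$ has mean at most $2$. By Lemma 2(a) and (b), at least $k/2$ of the free coins $s$ satisfy both

$$\sum_e\hat f_e(s)\hat g_e(s)\le\frac{64qL^2\beta}{k},\qquad\sum_a\hat h_a(s)^2\le\frac{64qL^2}{k}.\tag{4}$$

Put

$$\gamma=\frac1{6q+2},\qquad \alpha=k^{-\gamma},\qquad \theta=\frac{2^{-L}}{k^2},\qquad \ell=L\log_2k .$$

Sort the coins satisfying (4) into classes according to:

- their profile;
- for each $a$, the interval containing $\hat h_a(s)$ in a grid of spacing $\alpha/\sqrt k$;
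- for each of the numbers $\hat f_e(s)$ and $\hat g_e(s)$, its sign and which of the intervals $[0,\theta]$ and $(\theta(1+\alpha)^j,\theta(1+\alpha)^{j+1}]$, $j\ge0$, contains its absolute value.

Each of the at most $3q$ coefficients has at most $C\ell/\alpha$ possibilities. Hence some class $I$ has size $r\ge k^{1-3q\gamma}/(C\ell^{3q})$. Since $6q\gamma=1-2\gamma$,

$$r^{-2}\le C\ell^{6q}k^{-1-2\gamma}.\tag{5}$$

If $K\ge(CL)^C$ for a suitable $C$, then $r\ge2$, and $I$ contains at least $r^2/4$ pairs.

Choose a pair $\{s,t\}\subseteq I$ uniformly at random and reveal $\omega_s-\omega_t$. With probability $1/2$ this ties the two coins. Otherwise it fixes them at opposite values. In either case we obtain a tied face of smaller dimension. The mean of any function $f$ changes by

$$\Delta f=\tfrac12\big(\hat f(s)-\hat f(t)\big)(\omega_s-\omega_t)+\hat f(st)\,\omega_s\omega_t .$$

Given the pair, $E\Delta f=0$ and

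$$E[\Delta f\Delta g]=\tfrac12\big(\hat f(s)-\hat f(t)\big)\big(\hat g(s)-\hat g(t)\big)+\hat f(st)\hat g(st).\tag{6}$$

Averaging (6) over the pair and using Lemma 2(b) gives

$$E(\Delta h_a)^2\le\alpha^2/k+64L^2/r^2.\tag{7}$$

By the law of total covariance, the expected change in $\Phi$ is $-\sum_eE[\Delta f_e\Delta g_e]$. Within $I$ we have $|\hat f_e(s)-\hat f_e(t)|\le\alpha|\hat f_e(s)|+\theta$, and likewise for $g_e$. So the first term of (6) is at most $\alpha^2\hat f_e(s)\hat g_e(s)+3\theta$ in absolute value. Lemma 2(a), applied to $I$, bounds the average of the second term. With (4) and $\theta\le\beta/k^2$, the expected increase in $\Phi$ is therefore at most

$$C\beta\big(\alpha^2L^2/k+k^{-2}+L^4/r^2\big).\tag{8}$$

By (5), the bound in (7) is at most $CL^{6q+4}k^{-1-\gamma}$, and (8) is at most $\beta$ times this quantity. Each dimension occurs at most once along the sequence, so these quantities sum to at most $CL^{6q+4}K^{-\gamma}$. We can choose $K\le(CL/\eta)^C$, with a larger $C$, so that this sum is at most $\eta^3/(4q)$.

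The means of the $h_a$ and of $v$ are martingales. The final face $R$ therefore satisfies

$$E\Phi(R)\le(1+\eta)\beta,\qquad\sum_aE(E_Rh_a-Eh_a)^2\le\eta^3/4,\qquad E(E_Rv)=Ev .$$

Since $\Phi(R)\ge0$, conclusion 2 fails with probability at most $(1+\eta)/(1+3\eta)\le1-\eta$. Conclusions 3 and 4 each fail with probability at most $\eta/4$. With positive probability all three hold, and in that case the process stopped because $\dim R\le K$. ∎

### A.4 Proof of Lemma 4

*Choice of a block.* For each coin $s$ and each pair in $\mathcal N$, select one member of the pair as follows. If a member has entry $0$ in the profile of $s$, select such a member. Otherwise select a member $X_j$ with the smaller value of $|\hat F_j(s)|$. Some set $T_0$ of at least $m/C$ coins share the same profile and the same selections. Let $H$ be the set of selected indices, so that every pair has a member in $H$.

For $j\in H$, sign consistency shows that the $j$th entry of this profile is $0$, $+$ or $-$. Thus $X_j$ is monotone in the coins of $T_0$. If $X_j$ was selected from the pair $e$, Lemma 2(a) gives

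$$\sum_{s\in T_0}\hat F_j(s)^2\le\sum_{s\in T_0}\hat f_e(s)\hat g_e(s)\le8L^2\beta .$$

Assign the coins of $T_0$ independently and uniformly to $L$ parts. By Lemma 2(c), the sum of $\operatorname{Var}((F_j)_J)$ over all parts $J$ and all $j\in H$ has expectation at most $32nL^3\beta$. Fix an assignment for which the sum is at most this value, and let $T$ be a largest part. Then $|T|\ge m/(CL)$.

Write $x$ for the coins in $T$, $y$ for the other coins and $\lambda$ for the settled variables. Put

$$\varphi_j(x)=E_yF_j(x,y),\qquad v(x)=\sum_{j\in H}|\varphi_j(x)-E\varphi_j| .$$

By the choice of $T$,

$$Ev\le CL^{3/2}\sqrt\beta.\tag{9}$$

*Reduction and reweighting.* Let $\Gamma(x)\in\mathbb R^D$ be the conditional distribution of $X$ given $x$, minus its unconditional distribution. Then $E\Gamma=0$ and $\|\Gamma(x)\|_\infty\le1$. Put $\delta=2^{-L}$ and $\eta=L^{-2}$, and take $L$ large enough that $8D\eta\le1$. Consider

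$$Z=\{E[\psi\Gamma]+\delta z:\ \psi\text{ a function of }x\text{ with }|\psi|\le1,\ \|z\|_\infty\le1\}.$$

This is a compact subset of $\mathbb R^D$ with non-empty interior. As in Auerbach's lemma, choose $b_1,\dots,b_D\in Z$ to maximize $|\det(b_1,\dots,b_D)|$. Write $b_l=E[\psi_l\Gamma]+\delta z_l$, and let $u_1,\dots,u_D$ be the dual basis. By Cramer's rule and maximality, $|\langle u_a,b\rangle|\le1$ for all $b\in Z$. Maximizing over $b$ gives

$$E|\langle u_a,\Gamma\rangle|+\delta\|u_a\|_1\le1 .$$

Hence each of the functions $\langle u_a,\Gamma\rangle$ and $\psi_l\langle u_a,\Gamma\rangle$ has mean absolute value at most $1$ and is bounded by $2^L$.

Apply Lemma 3 to $T$, to the positive and negative parts of these functions, and to $v$. We obtain a tied face $R$ with

$$\dim R\le CL^C,\qquad\Phi(R)\le(1+3\eta)\beta,\qquad E_Rv\le4L^2Ev.\tag{10}$$

Moreover $|\langle u_a,E_R\Gamma\rangle|\le2\eta$ for all $a$. If $b_l'=E_R[\psi_l\Gamma]+\delta z_l$, the matrix with entries $\langle u_a,b_l'\rangle$ is within $2\eta$ of the identity in each entry. Since $2D\eta\le1/2$, the system

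$$\sum_lt_lb_l'=-E_R\Gamma$$

has a solution with all $|t_l|\le4\eta$.

Let $w=1+\sum_lt_l\psi_l$. Then $|w-1|\le4D\eta\le1/2$ and $E_R[w\Gamma]=-\delta\sum_lt_lz_l$. Let $\pi$ be the distribution on $R$ with density $w/E_Rw$ relative to the uniform distribution. This density is at most $1+16D\eta\le3$, and $\|E_\pi\Gamma\|_\infty\le\delta$. Drawing $x$ from $\pi$ therefore changes the distribution of $X$ by at most $D\delta\le D\sqrt\beta$.

*Hiding the block.* Draw $x$ from $\pi$, and for each $j\in H$ draw a separate $x^j$ uniformly from $R$, all independently. Define

$$X_i'=X_i(\lambda,x,y)\quad(i\notin H),\qquad X_j'=X_j(\lambda,x^j,y)\quad(j\in H).$$

Declare $x$ and the $x^j$ to be settled. The variables that depend on $x$ have non-zero entries in one profile, so they have a common ancestor in $G$. They include no pair, because their indices lie outside $H$. Thus $X'$ is a coin model with $m-|T|$ coins.

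Fix $j\in H$, and suppose first that $x$ is uniform on $R$. Pass from $x$ to $x^j$ by resampling the free coins one at a time. The variable $X_j$ is integer-valued and monotone in each free coin $s$, in a direction that does not depend on the other arguments. Resampling $s$ therefore changes it with probability at most

$$|E_R[\omega_sX_j]|=d\,|E_R[\omega_s\varphi_j]|\le d\,E_R|\varphi_j-E\varphi_j| .$$

Drawing $x$ from $\pi$ instead multiplies the probability that $X_j'\ne X_j(\lambda,x,y)$ by at most $3$. By (9) and (10),

$$P\{X'\ne X(\lambda,x,y)\}\le3d\,(\dim R)\,E_Rv\le CL^C\sqrt\beta .$$

Together with the previous step, this proves the claim about distributions.

*The new covariances.* In the new model, the term of $\Phi$ belonging to $e$ is the average of

$$\operatorname{Cov}_y\big(f_e(x',y),\,g_e(x'',y)\big)$$

over independent $x'$ and $x''$. One of these is uniform on $R$, and the other is either uniform on $R$ or distributed as $\pi$. By concordance, the displayed covariance is non-negative for all $x'$ and $x''$. Replacing $\pi$ by the uniform distribution therefore loses at most a factor $1+16D\eta$.

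When both are uniform, the average is the covariance of $E_R[f_e\mid y]$ and $E_R[g_e\mid y]$, which is at most $\operatorname{Cov}_R(f_e,g_e)$ by (2). The new value of $\Phi$ is thus at most

$$(1+16D\eta)(1+3\eta)\beta\le(1+C/L^2)\beta .\qquad∎$$

### A.5 Proof of Proposition 1

We may assume that $\varepsilon$ is smaller than a constant depending on $n$ and $d$. Otherwise, for large $C$, a graph without edges suffices. Put $L=\lceil\log_2(1/\varepsilon)\rceil$.

By Lemma 1 there is a coin model without settled variables, within $\varepsilon$ of $P$, with $\Phi\le n^2\varepsilon$. Apply Lemma 3 to all of its coins, with $\beta=n^2\varepsilon$, $\eta=\varepsilon$, $v=0$ and the indicators of the $D$ cells as the $h_a$. Restricting to the resulting face gives a coin model within $C\varepsilon$ of $P$, with $\Phi\le2n^2\varepsilon$ and at most $2^{CL}$ coins.

Now apply Lemma 4 repeatedly, starting with $\beta=2n^2\varepsilon$ and multiplying $\beta$ by $1+C/L^2$ after each application. After at most $CL^2$ applications no coins remain. Throughout, $2^{-L}\le\beta\le C\varepsilon$. The total change in distribution is therefore at most $CL^C\sqrt\varepsilon$.

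Let $G'$ have the settled variables as hidden roots, with an edge from each to the observed variables that depend on it. Definition 2(b) gives both assertions about common ancestors. ∎

### A.6 Proof of Proposition 2

Let $p=2\sqrt\varepsilon$. Take independent binary variables $W,B_1,B_2$ with means $1/2,p,p$, and let $Y_1=B_1W$ and $Y_2=B_2W$. All edges are positive. Let $\mathcal N$ consist of $\{B_1,W\}$, $\{B_2,W\}$ and $\{Y_1,Y_2\}$. The covariances are $0$, $0$ and $p^2/4=\varepsilon$.

Suppose that $Q\in\mathcal M(\mathcal N)$ is at distance less than $p/10$ from $P$. Under $Q$, write each variable as a function of independent noise variables attached to its ancestors. Let $u$ collect the noise at the non-ancestors of $W$. Then $B_1$ is a function of $u$, and $W$ is independent of $u$.

We have $Q(B_1=1)>9p/10$ and $Q(B_1=1,Y_1\ne W)<p/10$. So some value of $u$ has $Q(Y_1\ne W\mid u)<1/9$. Fixing this value turns $Y_1$ into a function $\xi_1$ of the noise at the common ancestors of $Y_1$ and $W$, with $Q(\xi_1\ne W)<1/9$. Construct $\xi_2$ from $Y_2$ in the same way. Then $Q(\xi_1\ne\xi_2)<2/9$.

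But $Y_1$ and $Y_2$ have no common ancestor, so $\xi_1$ and $\xi_2$ are independent. Therefore

$$Q(\xi_1\ne\xi_2)\ge\min\{Q(\xi_1=0),Q(\xi_1=1)\}>\tfrac12-\tfrac1{10}-\tfrac19>\tfrac29,$$

a contradiction. ∎

### A.7 Proof of Proposition 3

Again we may assume that $\varepsilon$ is small. Proceed as in the second paragraph of A.5, but with $\eta=\varepsilon^c$. We obtain a coin model within $C\varepsilon^c$ of $P$, without settled variables and with $\Phi\le2n^2\varepsilon$. Every $X_i$ is non-decreasing in every coin. The number $K$ of coins is at most $(CL\varepsilon^{-c})^C$, so we can choose $c\le1/4$ such that $K\le C\varepsilon^{-1/4}$.

By (2), for every coin $s$ and every pair in $\mathcal N$, some member $X_j$ of the pair has $\hat F_j(s)\le n\sqrt{2\varepsilon}$. For each $j$, replace every coin satisfying this inequality by an independent copy that is an argument of $X_j$ alone. As in A.4, each replacement changes $X_j$ with probability at most $d\hat F_j(s)$. The total change in distribution is at most $CK\sqrt\varepsilon\le C\varepsilon^{1/4}$.

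No pair now shares a coin. Taking the coins and their copies as hidden roots gives the required graph, and all of its edges are positive. ∎

## Appendix B. Counterexamples

### B.1 Counterexample 1

The following construction embeds the distribution of Popescu and Rohrlich (1994) in an associated one. Let $A_1,A_2,\xi_1$ be independent and uniform on $\{0,1\}$, and put $\xi_2=\xi_1\oplus A_1A_2$. Independently of these variables, set

- $Y_1=Y_2=0$ with probability $1/4$;
- $Y_1=Y_2=5$ with probability $1/4$;
- $Y_i=1+2A_i+\xi_i$ for $i=1,2$ with probability $1/2$.

Given the exposures, each $\xi_i$ is uniform, so the three pairs of Example 1 are independent. Let $\chi$ be the indicator of $\{2,4\}$. The left side of (1) is $1/8$ and the right side is $1/4$. The distribution is therefore at distance at least $1/16$ from $\mathcal M(\mathcal N)$.

We check that it is associated in the sense of Esary et al. (1967). Given the exposures, the least and greatest values of $(Y_1,Y_2)$ each have probability $1/4$. Any two increasing events $U,V$ that are non-trivial under this conditional distribution thus satisfy, conditionally,

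$$P(U\cap V)P(U^c\cap V^c)\ge1/16\ge P(U\setminus V)P(V\setminus U).$$

So conditional covariances of non-decreasing functions are non-negative. Raising $A_1$ while holding $A_2$ and $\xi_2$ fixed leaves $Y_2$ unchanged and does not lower $Y_1$. The symmetric statement holds for $A_2$. Conditional means of non-decreasing functions are therefore non-decreasing in the exposures. Harris's inequality and the law of total covariance complete the check.

The distribution is also generated by a graph on which every edge has a sign. The four variables are functions of five independent fair bits. Give each bit a child equal to its complement, along a negative edge. Each observed variable is then a maximum of non-negative multiples of products of bits and complements, and so is non-decreasing in these ten parents.

### B.2 Counterexample 2

Let $k\ge2$, and take independent binary variables $W_t,B_t,B_t'$ for $t=1,\dots,k$, with means $1/2,1/k,1/k$. Put $X_1=\max_tW_tB_t$ and $X_2=\max_tW_tB_t'$. All edges are positive, and

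$$\operatorname{Cov}(X_1,X_2)=\operatorname{Var}\big((1-1/k)^{\sum_tW_t}\big)\le\frac1{4k}.$$

Let $X_1'$ and $X_2'$ be functions of disjoint subsets of the $3k$ causes, and possibly of further independent noise. One of them, say $X_1'$, omits at least $k/2$ of the $W_t$. With probability at least $\frac12(1-1/k)^{k-1}\ge1/(2e)$, exactly one $B_t$ equals $1$ and the corresponding $W_t$ is omitted. On this event $X_1=W_t$ is a fair bit independent of $X_1'$. Hence $P(X_1'\ne X_1)\ge1/(4e)$ for every $k$, although the covariance tends to zero.
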